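\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bD}{\mathbf D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}
\newcommand{\tD}{\tilde{\mathbf D}}
\newcommand{\tB}{\tilde B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\sy}{\mathsf y}
\newcommand{\sd}{\mathsf d}
\newcommand{\sa}{\mathsf a}

\title{A Dynamic Latent Factor Approach to Causal Identification under Unrestricted Spatiotemporal Interference}
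\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spillovers are hard to distinguish from unmeasured confounding, because both link outcomes to exposures at other places and times. Wu and Franks separate the two in a latent factor model with independent time points, under a sufficient condition that limits interference. We extend their theorem to serially dependent confounders and noise, and let every past exposure affect every outcome nonlinearly. For any pattern of same-period interference, we give a necessary and sufficient condition for identifying all current and lagged causal effects. The only obstruction is a \emph{mimicking path}: a sequence of confounder shocks that disturbs the prewhitened exposures only up to some date, and the outcomes only from that date on. If there is no such path, effects are identified with no restriction on interference. This is the case for almost all moving average loadings with at least one exposure lag. With independent time points, our condition is strictly weaker than that of Wu and Franks. When identification fails, we obtain the sharp identified set for same-period effects.
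\end{abstract}

\section{Introduction}

Environmental exposures travel and persist. Pollution released in one place can harm people far away and long afterwards. Weather and economic activity, which affect both pollution and health, also travel and persist, and they are rarely measured in full. An association between an outcome and a distant or earlier exposure may therefore be a spillover, a trace of confounding, or both.

One response is to model the confounders as a few shared latent factors. With multiple exposures, \citet{miao2023} identify effects from auxiliary variables, or by assuming that many exposures have no effect. With multiple exposures and outcomes, \citet{kang2023} reduce the bias to an unknown orthogonal matrix and study how negative controls constrain it. \citet{wu2025} bring this approach to spatiotemporal panels. Their Theorem~1 identifies nonlinear effects under $M$ confounders, provided that $M$ suitable sites are each unaffected by exposures spanning all $M$ latent directions. Time points are treated as independent replicates, and models with both spatial and temporal correlation are left for future work.

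A second literature uses the order of events. Regression on future values goes back to \citet{sims1972}, and future exposures serve as negative controls in \citet{flanders2011} and \citet{miao2024}. \citet{faruque2026} use spatiotemporal proxies under a completeness condition. For linear structural autoregressions, \citet{thams2024} use instrumental time series, and \citet{hochsprung2025} give sufficient conditions based on a known graph of lagged effects. Dynamics also help to identify errors-in-variables models \citep{anderson1984}. When exposures and confounders may both act at arbitrary lags, however, regression on future exposures can leave infinitely many bias parameters undetermined (Section~\ref{sec:examples}). We are not aware of an exact identification criterion for this setting.

\subsection{Contribution}

We give such a criterion for a dynamic version of the model of \citet{wu2025}. Theorem~\ref{thm:main} strengthens their identification theorem in three ways. First, confounders and noise may be serially dependent, and confounders may act at any lag. Second, all past exposures at all sites may affect each outcome, and these carryover effects are identified too. Third, their sufficient rank condition is replaced by a weaker condition that is necessary and sufficient in the larger model.

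The main consequence is that limits on interference are often unnecessary. Theorem~\ref{thm:examples} shows that they can be dropped for generic lagged loadings, and determines exactly when they can be dropped in three other families. Proposition~\ref{prop:set} gives sharp bounds on same-period effects in the remaining cases.

The proofs adapt several classical ideas. We apply the argument of \citet{anderson1956} at each frequency, as is usual in dynamic factor analysis \citep{geweke1981}. Recovering one lag at a time, and building alternative solutions from functions with positive real part, are techniques from extension problems in operator theory \citep{aak1968,dym1981}. The form of our condition comes from facial reduction in convex programming \citep{borwein1981}.

\section{Problem Setup}

At sites $\mathcal I=\{1,\dots,N\}$ and times $t\in\mathbb Z$ we observe exposures $\bD_t\in\R^N$ and outcomes $\bY_t\in\R^N$. Observed covariates are suppressed. Let $Y_{it}(\mathbf d)$ be the potential outcome under the exposure sequence $\mathbf d$, and fix neighborhoods $\cN_i\subseteq\mathcal I$.

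\begin{assumption}[Interference without anticipation]\label{asm:inter}
$Y_{it}(\mathbf d)$ depends on $\mathbf d$ only through $(d_{jt})_{j\in\cN_i}$ and $(\mathbf d_s)_{s<t}$.
\end{assumption}

The neighborhoods constrain only same-period effects. We call interference \emph{unrestricted} if $\cN_i=\mathcal I$ for all $i$. Assumption~\ref{asm:inter} then says only that future exposures have no effect.

A \emph{filter} is an essentially bounded matrix function $F(z)=\sum_{h\in\mathbb Z}F_hz^h$ on the unit circle, with real coefficients. It acts on sequences and processes by $(Fx)_t=\sum_hF_hx_{t-h}$, and is \emph{causal} if $F_h=0$ for $h<0$. We write $F^*=\sum_hF_h^\top z^{-h}$ and identify a square-summable sequence $p$ with $\sum_tp_tz^t$. Spectral densities are scaled so that standard white noise has density $I$. Adjoints of maps between real Hilbert spaces are denoted by $\top$, and a \emph{contraction} is an operator of norm at most one.

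\section{Dynamic Factor Confounding}

Section~\ref{sec:model} states the model and describes the bias of a naive regression. Section~\ref{sec:id} gives the partial and point identification results. Proofs are in Appendix~\ref{app}.

\subsection{Model Specification}\label{sec:model}

\begin{assumption}[Dynamic factor confounding]\label{asm:model}
For $N\times M$ filters $B$ and $\Gamma$,
\begin{align}
\bD_t&=(B\bU)_t+(\Lambda\be)_t,\\
\bY_t(\mathbf d)&=g(\mathbf d_t,\mathbf d_{t-1},\dots)+(\Gamma\bU)_t+\bm\varepsilon_t,\qquad \bY_t=\bY_t(\bD).
\end{align}
The shocks $(\bU_t,\be_t)$ are i.i.d.\ standard normal in $\R^{M+N}$. The filter $\Lambda$ is diagonal, $\Lambda$ and $\Lambda^{-1}$ are causal filters, and $\Lambda_0$ has positive diagonal. The process $\bm\varepsilon$ is centered, stationary and independent of $(\bU,\be)$, with diagonal spectral density $\Lambda_Y(z)$. The function $g$ is measurable and $g(\bD_t,\bD_{t-1},\dots)$ is integrable.
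\end{assumption}

\begin{assumption}[Factor model identifiability]\label{asm:factor}
For almost every $z$ on the unit circle, deleting any row of $B(z)$ leaves two disjoint sets of rows of rank $M$. The same holds for $\Gamma(z)$.
\end{assumption}

The model of \citet{wu2025}, under their Assumptions 4--6, is the special case with constant filters, i.i.d.\ $\bm\varepsilon_t$, and $g$ a function of $\mathbf d_t$ alone. Our $\Gamma$ is their $\Gamma\Sigma_{U\mid D}^{-1/2}$. A serially dependent confounder $v\bU$, for an $M\times M$ filter $v$, is covered by absorbing $v$ into $B$ and $\Gamma$. The next assumption is optional.

\begin{assumption}[Timing]\label{asm:timing}
$B$ and $\Gamma$ are causal, and $B$ has a causal filter as a left inverse.
\end{assumption}

It says that a confounder shock can be recovered from the common part of the exposures by the time it affects outcomes. The \emph{general class} consists of the models satisfying Assumptions~\ref{asm:inter}--\ref{asm:factor}, with $M$ and the neighborhoods fixed. The \emph{timed class} also imposes Assumption~\ref{asm:timing}. Results apply to either class unless one is named.

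Two models in a class are \emph{equivalent} if they give the same law of $(\bD,\bY)$. We say that $g$ is \emph{identified} if every equivalent model has the same $g$ at almost every exposure history. Finitely many exposures have a nondegenerate normal law given all the others, so this determines the effect of almost every intervention on finitely many exposures.

Write $\tD=\Lambda^{-1}\bD$ for the prewhitened exposures and $\tB=\Lambda^{-1}B$, so that $\tD=\tB\bU+\be$.

\begin{proposition}[Bias of naive regression]\label{prop:bias}
The regression of outcomes on all past and future exposures is
\begin{equation}\label{eq:mean}
\E[\bY_t\mid\bD]=g(\bD_t,\bD_{t-1},\dots)+(C\tD)_t,\qquad C=\Gamma\tB^*(I+\tB\tB^*)^{-1}.
\end{equation}
Equivalent models have the same $\Lambda$, $BB^*$ and $\Gamma(I+\tB^*\tB)^{-1}\Gamma^*$. If primes denote an equivalent model and $X=C-C'$, then
\begin{equation}\label{eq:X}
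(g'-g)(\bD_t,\bD_{t-1},\dots)=(X\tD)_t.
\end{equation}
The filter $X$ is causal, and $(X_0)_{ij}=0$ for $j\notin\cN_i$.
\end{proposition}

Thus $g$ is known up to a linear filter. The two models disagree about the response to current exposures by the matrix $X_0\Lambda_0^{-1}$.

\subsection{Identification under Dynamic Factor Confounding}\label{sec:id}

\begin{definition}[Mimicking path]
A square-summable sequence $p=(p_t)$ in $\R^M$ is a mimicking path if
\[
(\tB p)_t=0\quad\text{for all }t>0,\qquad(\Gamma p)_t=0\quad\text{for all }t<0.
\]
In the timed class we also require $p_t=0$ for all $t>0$.
\end{definition}

If the confounder shocks follow such a path, the exposures move as they would after local shocks ending by time zero, and the outcomes do not move before time zero. The confounder then reproduces the order of events of a causal effect. Mimicking paths form a real Hilbert space $\cP$, with $\|p\|^2=\sum_t\{|p_t|^2+|(\tB p)_t|^2\}$. Define $\sy,\sd:\cP\to\R^N$ by
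\[
\sy p=(\Gamma p)_0,\qquad \sd p=(\tB p)_0.
\]

\begin{proposition}[Sharp partial identification]\label{prop:set}
As the primed model ranges over all equivalent models, $X_0$ ranges over exactly the matrices
\[
\sy(I-K)\sd^\top,\qquad K\text{ a contraction on }\cP,
\]
whose $(i,j)$ entry vanishes whenever $j\notin\cN_i$.
\end{proposition}

Under unrestricted interference, the same-period effect of a unit change in exposure $j$ on outcome $i$ therefore lies in a sharp interval of half-width $\|\sy_i\|\|\sd_j\|/(\Lambda_0)_{jj}$, where $\sy_i$ and $\sd_j$ are the coordinate functionals. For constant filters, this is the half-width in Proposition~2 of \citet{wu2025}.

For point identification, let $\mathcal Q$ be the space of real $N\times N$ matrices $q$ with $q_{ij}=0$ whenever $j\in\cN_i$. Its elements weight the pairs that have no same-period effect.

\begin{assumption}[Off-neighborhood definiteness]\label{asm:def}
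For every nonzero finite-dimensional subspace $\cW\subseteq\cP$, there is $q\in\mathcal Q$ for which the bilinear form
\begin{equation}\label{eq:form}
(p,\bar p)\longmapsto(\sy p)^\top q\,(\sd\bar p),\qquad p,\bar p\in\cW,
\end{equation}
is symmetric, positive semidefinite and not identically zero.
\end{assumption}

A single $q$ that makes \eqref{eq:form} symmetric and positive definite on $\cP$ is enough. If $\cP=\{0\}$, nothing is required.

\begin{theorem}\label{thm:main}
In either model class, the causal effect function $g$, including all its lagged effects, is identified if and only if Assumption~\ref{asm:def} holds. In particular, under unrestricted interference, $g$ is identified if and only if there is no nonzero mimicking path.
\end{theorem}

The idea is as follows. The local exposure shocks $\be_t$ are unconfounded, so their covariances with later outcomes would reveal the missing linear filter. These shocks are not observed. Their covariances with exposures and earlier outcomes are nevertheless known, and the factor structure removes the outcome noise from all second moments. The first unknown covariance is then the only missing block of a positive semidefinite matrix, and $\cP$ measures the freedom left in that block. Once the block is determined, the argument repeats at the next lag.

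Assumption~\ref{asm:def} can be checked with at most $N$ semidefinite feasibility problems. It fails unless $\sy$ is injective, so we may suppose $\dim\cP\le N$. Start with $\cW=\cP$, find a form as in the assumption, replace $\cW$ by its null space, and repeat. If no form is found, the assumption fails. If the process reaches $\{0\}$, it holds: for any nonzero subspace, use the form attached to the last member of the chain that contains it.

\begin{corollary}[Constant loadings]\label{cor:static}
Suppose the true $B$, $\Gamma$ and $\Lambda$ are constant. Then $g$ is identified if $\Gamma^\top qB$ is symmetric and positive definite for some $q\in\mathcal Q$. Such a $q$ exists under Assumption~7 of \citet{wu2025}, which requires $M$ sites $i$ with linearly independent rows of $\Gamma$, for each of which the rows of $B$ outside $\cN_i$ have rank $M$.
\end{corollary}

This recovers their Theorem~1, now with arbitrary carryover and against all dynamic alternatives. The condition is strictly weaker than theirs when $M\ge2$. For example, suppose that for $M$ pairs $(i,j)$ with $j\notin\cN_i$, row $i$ of $\Gamma$ equals row $j$ of $B$, and that these $M$ vectors are independent. The indicator matrix of these pairs is a suitable $q$. Their assumption needs at least $M^2$ off-neighborhood pairs.

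\section{Identification under Unrestricted Interference}\label{sec:examples}

With constant filters, every shock at time zero is a mimicking path, so some restriction on interference is unavoidable. Simple forms of serial dependence change this.

\begin{theorem}\label{thm:examples}
Let Assumptions~\ref{asm:inter}--\ref{asm:factor} hold with unrestricted interference.
\begin{enumerate}
\item[(a)] \textbf{Generic lagged loadings.} Fix $\Lambda$ and integers $k\ge1$, $k'\ge0$. For Lebesgue almost all polynomials $B$ and $\Gamma$ of degrees at most $k$ and $k'$, every $g$ is identified in the general class.

\item[(b)] \textbf{Persistent local noise.} Let $B=\bar Bv$ and $\Gamma=\bar\Gamma v$, where $\bar B,\bar\Gamma$ are constant and $v,v^{-1}$ are $M\times M$ filters. Let the exposure noise at site $j$ be a stationary AR(1) process with coefficient $\rho_j$. Then $g$ is identified in the general class if and only if, for every $\rho$, the rows $j$ of $\bar B$ with $\rho_j\ne\rho$ have rank $M$.

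\item[(c)] \textbf{Autoregressive confounders.} Let $\mathbf F_t=\sum_{h=1}^k\Phi_h\mathbf F_{t-h}+\bU_t$ be a stable autoregression. Let $B\bU=\bar B\mathbf F$ and $\Gamma\bU=G\mathbf F$, where $\bar B$ and $\Lambda$ are constant and $G$ is a causal filter with a causal left inverse. Then $g$ is identified in the timed class if and only if $\bigcap_h\ker\Phi_h=\{0\}$.

\item[(d)] \textbf{Delayed confounding.} Let $M=1$, let Assumption~\ref{asm:timing} hold, and let $\tB$ and $\Gamma$ be rational. Write $\tB=\beta/\alpha$, where the polynomials $\alpha,\beta_1,\dots,\beta_N$ have no common root, and let $\delta$ be their largest degree. Let $\nu$ count the common zeros of the entries of $\Gamma$ in $|z|<1$, with multiplicity. Then $g$ is identified in the timed class if and only if $\nu<\delta$.
\end{enumerate}
\end{theorem}

Part (b) allows i.i.d.\ confounders, by taking $v=I$. Two groups of sites with different noise persistence suffice, if each group loads on all $M$ latent directions. In part (d), take an AR($k$) confounder with constant exposure loadings and white exposure noise. If it reaches the outcomes after a pure delay, effects are identified exactly when the delay is shorter than $k$.

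These conclusions use more than future exposures as negative controls. In part (c), take $M=k=1$, $\Lambda=I$ and $\Phi_1=\phi\ne0$. Then
\[
C(z)=\frac{G(z)\bar B^\top}{1+\phi^2+|\bar B|^2-\phi(z+z^{-1})}.
\]
The denominator has a single zero $\theta$ in the unit disc. The coefficients on future exposures thus depend on the whole sequence $G_0,G_1,\dots$ only through the vector $G(\theta)$. Theorem~\ref{thm:examples} still removes the bias at every lag, because it also uses the residual dependence among outcomes.

\section{Discussion}

Under dynamic factor confounding, restrictions on interference are needed only to rule out confounder paths that imitate the timing of a causal effect. With independent time points every latent direction supplies such a path. With generic lagged loadings none does.

Like \citet{wu2025}, we assume Gaussian exposures, linear confounding and no feedback from exposures to confounders. The necessity half of Theorem~\ref{thm:main} refers to classes that allow arbitrary carryover and dynamic loadings. Prior restrictions on lags could identify further cases, while sufficiency holds in every subclass. Finally, our results concern the population law. Unidentified models with constant filters are limits of the identified models in Theorem~\ref{thm:examples}(a), so we expect estimation to be difficult when serial dependence is weak. Inference in that regime remains open.

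\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
\textbf{Step 1 (Separating the noise).}
Let $F,F'$ be complex $N\times M$ matrices such that $F$ has the row deletion property of Assumption~\ref{asm:factor} and $FF^*-F'F'^*$ is diagonal. Given $i$, choose disjoint sets $J_1,J_2$ of $M$ independent rows of $F$, neither containing $i$. The minor with rows $J_1\cup\{i\}$ and columns $J_2\cup\{i\}$ vanishes for both $FF^*$ and $F'F'^*$. The only diagonal entry it involves is $(i,i)$, with cofactor $\pm\det(F_{J_1}F_{J_2}^*)\ne0$. Hence $FF^*=F'F'^*$.

Apply this at almost every $z$ to the spectral density $BB^*+\Lambda\Lambda^*$ of $\bD$. Equivalent models then share both terms. So $\Lambda^{-1}\Lambda'$ is unitary on the circle, and both it and its inverse, which is its adjoint, are causal. It is therefore constant. It is diagonal with positive entries, so $\Lambda'=\Lambda$.

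\textbf{Step 2 (The regression).}
The process $\tD$ has spectral density $I+\tB\tB^*$, and the cross-spectral density of $\Gamma\bU$ with $\tD$ is $\Gamma\tB^*$. Joint normality gives \eqref{eq:mean}. The residual $\bY_t-\E[\bY_t\mid\bD]$ has spectral density
\[
\Gamma\{I-\tB^*(I+\tB\tB^*)^{-1}\tB\}\Gamma^*+\Lambda_Y=\Gamma(I+\tB^*\tB)^{-1}\Gamma^*+\Lambda_Y.
\]
Step 1 with $F=\Gamma(I+\tB^*\tB)^{-1/2}$ shows that equivalent models share the first term. Equating \eqref{eq:mean} in the two models gives \eqref{eq:X}.

\textbf{Step 3 (Support of $X$).}
The filter $\Lambda$ is diagonal and causal. By \eqref{eq:X} and Assumption~\ref{asm:inter}, $(X\tD)_{it}$ is thus a function of the variables $\tilde D_{js}$ with $s<t$, or with $s=t$ and $j\in\cN_i$. By normality it lies in their closed linear span. The spectral density of $\tD$ is bounded and at least $I$, so square-summable coefficient arrays correspond isomorphically to elements of the closed span of $\tD$. All other coefficients of $(X\tD)_{it}$ therefore vanish.
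\end{proof}

\subsection*{Two Lemmas}

The first lemma constrains equivalent models, and the second constructs them.

\begin{lemma}\label{lem:step}
For every equivalent model there is a contraction $K$ on $\cP$ such that (i) $X_0=\sy(I-K)\sd^\top$, and (ii) if $K=I$ and $\sy$ is injective, then $X=0$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Shared covariances).}
In the timed class, $BB^*=B'B'^*$ gives $B'=B\Theta$ with $\Theta(z)$ unitary. The causal left inverses of $B$ and $B'$ show that $\Theta$ and $\Theta^*$ are causal filters. So $\Theta$ is a constant orthogonal matrix, and after rotating $\bU'$ we may take $B'=B$.

Let $\bw_t=\be_t$ in the general class and $\bw_t=(\bU_t,\be_t)$ in the timed class, and define $\bw'_t$ likewise. In both cases $\Cov(\tD_t,\bw_s)=\Cov(\tD'_t,\bw'_s)$ for all $s,t$. Put
\[
\bV=\Gamma\bU,\qquad\bV'=\Gamma'\bU'+X\tD'.
\]
Both have regression filter $C=C'+X$ on their prewhitened exposures, and by Proposition~\ref{prop:bias} they have the same residual spectral density. Hence $(\tD,\bV)$ and $(\tD',\bV')$ have the same covariances. Define
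\[
E_m=\Cov(\bV'_m,\bw'_0)-\Cov(\bV_m,\bw_0).
\]
In the general class $E_m=X_m$. In the timed class $E_m=[\,(\Gamma'+X\tB-\Gamma)_m,\ X_m\,]$. In both, $E_m=0$ for $m<0$.

\textbf{Step 2 (One more lag).}
Fix $m\ge0$ and suppose $E_l=0$ for all $l<m$. Within the closed linear span of $(\bU,\be)$, let $\cS_m$ be the closed span of the coordinates of
\[
\tD_t\ \ (t\in\mathbb Z),\qquad\bV_t\ \ (t<m),\qquad\bw_s\ \ (s>0).
\]
Define $\cS'_m$ in the same way in the primed model. Consider the covariances among these generators, and between a generator and either $\bV_m$ or $\bw_0$. They agree in the two models, since every $\Cov(\bV_t,\bw_s)$ that occurs has $t-s<m$. The projections of $(\bV_m,\bw_0)$ on $\cS_m$ and of $(\bV'_m,\bw'_0)$ on $\cS'_m$ thus have the same covariance matrix.

On $\cS_m^\perp$ define $\sy^{(m)}x=\Cov(\bV_m,x)$ and $\sa x=-\Cov(\bw_0,x)$. Let $\sy'$ and $\sa'$ be the corresponding maps on $(\cS'_m)^\perp$. Subtracting the covariances of the projections gives
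\[
\sy'\sy'^\top=\sy^{(m)}\sy^{(m)\top},\qquad\sa'\sa'^\top=\sa\sa^\top,\qquad E_m=\sy^{(m)}\sa^\top-\sy'\sa'^\top.
\]
By the first identity, $\sy^{(m)\top}c\mapsto\sy'^\top c$ is a well-defined isometry. Extend it by zero to a contraction $L_1$, so that $\sy'^\top=L_1\sy^{(m)\top}$. Similarly $\sa'^\top=L_2\sa^\top$. With $K_m=L_1^\top L_2$, a contraction on $\cS_m^\perp$,
\begin{equation}\label{eq:Em}
E_m=\sy^{(m)}(I-K_m)\sa^\top.
\end{equation}

\textbf{Step 3 (The orthogonal complement).}
Let $x=\sum_t(p_t^\top\bU_t+r_t^\top\be_t)$ with $p,r$ square-summable. Its covariances with $\tD_t$, $\bV_t$, $\be_t$ and $\bU_t$ are $(\tB p)_t+r_t$, $(\Gamma p)_t$, $r_t$ and $p_t$. So $x\in\cS_0^\perp$ exactly when $r=-\tB p$ and $p\in\cP$. This identifies $\cS_0^\perp$ isometrically with $\cP$. Under this identification $\sy^{(0)}=\sy$, and the $\be$-block of $\sa$ is $\sd$. Equation \eqref{eq:Em} gives (i) with $K=K_0$.

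For $m\ge1$, the space $\cS_m$ contains $\cS_0$ and $\bV_0$, so $\cS_m^\perp\subseteq\ker\sy$. If $K=I$, then $E_0=0$. If also $\sy$ is injective, then $\cS_m^\perp=\{0\}$ for $m\ge1$, and induction with \eqref{eq:Em} gives $E_m=0$ for all $m$. This proves (ii).
\end{proof}

We use two facts about the Hardy spaces $H^s$ of the unit disc \citep[Theorems 3.2 and 2.11]{duren1970}. An analytic function with positive real part belongs to $H^s$ for all $0<s<1$. A function in some $H^s$, $s>0$, whose boundary values are square-integrable belongs to $H^2$. By H\"older's inequality, a finite product of Hardy functions lies in some $H^s$. So a product of matrices with Hardy entries has no negative Fourier coefficients if it is bounded on the circle, and its zeroth coefficient is then its value at $z=0$.

\begin{lemma}\label{lem:build}
Let $\cW\subseteq\cP$ be nonzero and finite-dimensional, and let $\sy_\cW,\sd_\cW$ be the restrictions of $\sy,\sd$ to $\cW$. Let $K$ be a contraction on $\cW$ such that $I-K$ is invertible and $\sy_\cW(I-K)\sd_\cW^\top$ vanishes at all $(i,j)$ with $j\notin\cN_i$. Then some equivalent model has $X_0=\sy_\cW(I-K)\sd_\cW^\top$. If $\dim\cW=1$, this model has $X\ne0$.
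\end{lemma}

\begin{proof}
\textbf{Step 1 (A unitary filter).}
Let the columns of $P(z)$ be an orthonormal basis of $\cW$, and write $K$ in this basis. Put
\[
n=\begin{pmatrix}P\\-\tB P\end{pmatrix}.
\]
The integrable function $n^*n$ has real Fourier coefficients $c_h$, with $c_0=I$. Let
\[
S=(I-K)^{-1}+(I-K)^{-\top}-I=(I-K)^{-1}(I-KK^\top)(I-K)^{-\top}\succeq0,
\]
and for $|z|<1$ define
\[
\Psi(z)=(I-K)^{-1}+\sum_{h\ge1}(c_h+S)z^h.
\]
Then $\Psi(z)+\Psi(z)^*$ is the Poisson integral of $n^*n$ plus $S(1-|z|^2)/|1-z|^2$. It is positive definite because $c_0=I$. So $\Psi(z)$ is invertible, and its inverse also has positive definite Hermitian part. By polarization, the entries of $\Psi$ and $\Psi^{-1}$ lie in $H^s$ for $s<1$. Fatou's theorem gives $\Psi+\Psi^*=n^*n$ almost everywhere on the circle. There $T=I-n\Psi^{-1}n^*$ satisfies
\[
TT^*=I-n\Psi^{-1}(\Psi^*+\Psi-n^*n)(\Psi^{-1})^*n^*=I.
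\]
All factors commute with complex conjugation of $z$, so $T$ has real coefficients and is a filter.

\textbf{Step 2 (The alternative model).}
Define
\[
X=(\Gamma P)\Psi^{-1}(\tB P)^*,\qquad\Gamma'=\Gamma-(\Gamma P)\Psi^{-1}P^*-X\tB.
\]
Multiplication gives
\begin{equation}\label{eq:HT}
\begin{pmatrix}\tB&I\\\Gamma&0\end{pmatrix}T=\begin{pmatrix}\tB&I\\\Gamma'+X\tB&X\end{pmatrix}.
\end{equation}
Hence $X$ and $\Gamma'$ are bounded. By the definition of $\cP$, the entries of $\Gamma P$ and $(\tB P)^*$ lie in $H^2$. So $X$ is causal, with
\[
X_0=(\Gamma P)_0\,\Psi(0)^{-1}(\tB P)_0^\top=\sy_\cW(I-K)\sd_\cW^\top.
\]
In the timed class the entries of $P^*$ also lie in $H^2$, so $\Gamma'$ is causal.

Keep $B$, $\Lambda$ and $\bm\varepsilon$, replace $\Gamma$ by $\Gamma'$, and define $g'$ by \eqref{eq:X}. Assumption~\ref{asm:inter} holds by the zero pattern of $X_0$. Since $T$ is unitary, \eqref{eq:HT} shows that the Gaussian processes $(\tD,\Gamma\bU)$ and $(\tD,\Gamma'\bU+X\tD)$ have the same law. The law of $(\bD,\bY)$ is therefore unchanged.

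The residual spectral densities of these two Gaussian processes given $\tD$ also agree, so $\Gamma'(z)$ has rank $M$ almost everywhere. By its definition, $\Gamma'(z)$ is $\Gamma(z)$ times an $M\times M$ matrix, which must then be invertible. Assumption~\ref{asm:factor} follows.

Finally, suppose $\dim\cW=1$. Then $\Psi^{-1}$ is a scalar that is nonzero almost everywhere. The vectors $\Gamma P$ and $\tB P$ are nonzero at almost every point where $P$ is nonzero. Thus $X\ne0$.
\end{proof}

Below we use that a contraction $K$ and its adjoint have the same fixed vectors. Consequently $I-K=\Pi(I-K)\Pi$, where $\Pi$ projects onto the orthogonal complement of these vectors.

\subsection*{Proof of Proposition~\ref{prop:set}}

\begin{proof}
Proposition~\ref{prop:bias} and Lemma~\ref{lem:step} show that every $X_0$ has the stated form. Conversely, take a contraction $K$ giving the required zeros. Compressing $K$ to the finite-dimensional space spanned by the ranges of $\sy^\top$ and $\sd^\top$ does not change $\sy(I-K)\sd^\top$. Within that space, let $\cW$ be the orthogonal complement of the fixed vectors of the compression. If $\cW=\{0\}$, the matrix is zero and the true model attains it. Otherwise apply Lemma~\ref{lem:build} on $\cW$.
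\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
On a finite-dimensional $\cW\subseteq\cP$, the form \eqref{eq:form} is represented by the operator $Q_q=\sy_\cW^\top q\,\sd_\cW$. For any operator $K$ on $\cW$, the trace inner product satisfies
\begin{equation}\label{eq:pair}
\langle Q_q,I-K\rangle=\sum_{i,j}q_{ij}\bigl[\sy_\cW(I-K)\sd_\cW^\top\bigr]_{ij}.
\end{equation}

\textbf{Step 1 (Sufficiency).}
Suppose Assumption~\ref{asm:def} holds. Every form \eqref{eq:form} vanishes on $\ker\sy$, so $\sy$ is injective and $\dim\cP\le N$. Take an equivalent model and the contraction $K$ from Lemma~\ref{lem:step}. Let $\cW$ be the orthogonal complement of the fixed vectors of $K$, and suppose $\cW\ne\{0\}$.

Choose $q$ from the assumption. Then $Q_q=\sum_l\mu_lv_lv_l^\top$ is a nonempty sum with $\mu_l>0$ and unit vectors $v_l\in\cW$. Since $(X_0)_{ij}=0$ wherever $q_{ij}\neq0$, equation \eqref{eq:pair} gives
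\[
0=\sum_l\mu_l\{1-\langle v_l,Kv_l\rangle\}.
\]
Each term is nonnegative, so $\langle v_l,Kv_l\rangle=1$ and hence $Kv_l=v_l$. This contradicts $v_l\in\cW$. Therefore $K=I$. Lemma~\ref{lem:step}(ii) gives $X=0$, and $g'=g$ by \eqref{eq:X}.

\textbf{Step 2 (Necessity).}
Suppose Assumption~\ref{asm:def} fails on $\cW$. It suffices to find an equivalent model with $X\ne0$, since $(X\tD)_t$ then has nonzero variance. If $\sy$ or $\sd$ has a nonzero kernel, apply Lemma~\ref{lem:build} to a line in that kernel, with $K=0$. This gives $X_0=0$ and $X\ne0$. So assume both maps are injective.

Let $\mathcal M=\{Q_q:q\in\mathcal Q\}$. We claim that the affine space $I+\mathcal M^\perp$ contains an operator $K$ with $\|K\|<1$. Otherwise a hyperplane separates it from the open unit ball: some $Q\ne0$ satisfies
\[
\langle Q,K\rangle\le\langle Q,I+A\rangle\qquad\text{for all }\|K\|<1,\ A\in\mathcal M^\perp.
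\]
The right side is bounded below in $A$, so $Q\in\mathcal M$. Write a singular value decomposition $Q=\sum_l\sigma_lu_lv_l^\top$ with $\sigma_l>0$. Taking the supremum over $K$ gives
\[
\sum_l\sigma_l\le\tr Q=\sum_l\sigma_l\langle u_l,v_l\rangle.
\]
Thus $u_l=v_l$ for all $l$, and $Q$ is symmetric and positive semidefinite. This contradicts the choice of $\cW$ and proves the claim.

For this $K$, the operator $I-K$ is invertible and orthogonal to $\mathcal M$. By \eqref{eq:pair}, $\sy_\cW(I-K)\sd_\cW^\top$ vanishes whenever $j\notin\cN_i$. It is nonzero because $\sy$ and $\sd$ are injective. Lemma~\ref{lem:build} gives an equivalent model with $X_0\ne0$.

\textbf{Step 3 (Unrestricted interference).}
Here $\mathcal Q=\{0\}$, so Assumption~\ref{asm:def} holds exactly when $\cP=\{0\}$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:static}}

\begin{proof}
The constant matrices $\tB$ and $\Gamma$ have full column rank, so $\cP$ consists of the sequences supported at time zero. The form \eqref{eq:form} with weights $q\Lambda\in\mathcal Q$ has matrix $\Gamma^\top qB$. If this matrix is symmetric and positive definite, Assumption~\ref{asm:def} holds.

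Let $\gamma_i^\top$ and $b_j^\top$ be the rows of $\Gamma$ and $B$. Assumption~7 of \citet{wu2025} is written in terms of $\Sigma_{U\mid D}^{1/2}\gamma_i$ and $\Sigma_{U\mid D}^{1/2}b_j/\Lambda_{jj}^2$, so it is equivalent to the rank condition in the corollary. Now
\[
\Gamma^\top qB=\sum_i\gamma_i\Bigl(\sum_{j\notin\cN_i}q_{ij}b_j\Bigr)^\top.
\]
At each of the $M$ selected sites the inner sum ranges over $\R^M$, and the corresponding $\gamma_i$ form a basis. Some $q\in\mathcal Q$ therefore gives $\Gamma^\top qB=I$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:examples}}

\begin{proof}
By Theorem~\ref{thm:main}, we must decide whether $\cP=\{0\}$. Call a sequence causal if it vanishes at negative times.

\textbf{Part (a).}
Assumption~\ref{asm:factor} implies $N\ge2M+1$. For almost all coefficients, two minors of $\Gamma$ formed from disjoint sets of $M$ rows have no common complex root. B\'ezout's identity and the adjugate formula then give a polynomial left inverse of $\Gamma$ \citep[cf.][]{anderson2008}. So every $p\in\cP$ is causal. Then $\tB p$ is causal and vanishes at positive times, that is, $\tB(z)p(z)$ equals a constant $c$ throughout the disc.

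In particular, $c$ lies in the column spaces of both $\Lambda(0)^{-1}B(0)$ and $\Lambda(1/2)^{-1}B(1/2)$. Since $k\ge1$, the linear map from the coefficients to $(B(0),B(1/2))$ is onto. Since $2M\le N$, these column spaces meet only in zero for almost all coefficients. Thus $\tB p=0$, and $p=0$.

\textbf{Part (b).}
Here $\Lambda_{jj}(z)=\sigma_j/(1-\rho_jz)$ with $\sigma_j>0$. Let $p\in\cP$ and $f=vp$. Since $\bar\Gamma$ has full column rank, $f$ is causal. As above, $\Lambda^{-1}\bar Bf$ is then constant. So $b_j^\top f$ is a multiple of $1/(1-\rho_jz)$ for each row $b_j^\top$ of $\bar B$. The matrix $\bar B$ has full column rank, and the functions $1/(1-\rho z)$ are linearly independent. Hence
\[
f(z)=\sum_\rho\frac{u_\rho}{1-\rho z},\qquad b_j^\top u_\rho=0\ \text{ whenever }\rho_j\ne\rho,
\]
where $\rho$ runs over the distinct values of the $\rho_j$. Conversely, each such $f$ gives a mimicking path $v^{-1}f$. So $\cP=\{0\}$ exactly under the stated rank condition.

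\textbf{Part (c).}
Put $A(z)=I-\sum_h\Phi_hz^h$. Then $B=\bar BA^{-1}$ and $\Gamma=GA^{-1}$ are causal with causal left inverses. Every $p\in\cP$ is therefore causal, and in the timed class it is a single vector $u$ at time zero. Such a vector is a mimicking path exactly when $\Lambda^{-1}\bar BA(z)^{-1}u$ is constant. This means $A(z)^{-1}u=u$, or $\Phi_hu=0$ for all $h$.

\textbf{Part (d).}
Let $p\in\cP$, and write a nonzero entry of $\Gamma$ as a ratio $\pi_1/\pi_2$ of polynomials. Then $\pi_1p$ is causal. It has no terms beyond degree $\deg\pi_1$, so it is a polynomial and $p$ is rational.

A square-integrable rational function has no poles on the circle. It is causal exactly when it has none inside. It vanishes at positive times exactly when it has none outside, including at infinity. Write $p=\alpha f$, so that $\tB p=\beta f$. Since $\alpha$ and $\beta$ have no common root, $p$ and $\tB p$ are square-summable and vanish at positive times exactly when $f$ has no poles in $1\le|z|<\infty$ and $f(z)=O(|z|^{-\delta})$ at infinity.

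Let $\omega$ be the monic polynomial of degree $\nu$ whose roots are the common zeros of $\Gamma$ in the open disc. As $\tB$ is a causal filter, $\alpha$ has no root in the closed disc. So $\Gamma p$ is causal exactly when $\omega f$ has no poles in the disc. Together, these conditions say that $\omega f$ is a real polynomial of degree at most $\nu-\delta$. Hence $\dim\cP=\max(\nu-\delta+1,0)$, which is zero exactly when $\nu<\delta$.
\end{proof}

\end{document}
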